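# The Price of Sampling in Risk Sensitive Path Integral Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sensitive path integral control expresses the optimal value as an average over uncontrolled paths. We determine how well a controller can do if it may evaluate the cost only a limited number of times. We consider costs in $[0,L]$ that are constant on $M$ equally likely regions of path space, with the values arranged in the worst way. Let $J_\theta^{(N)}$ be the certainty equivalent, at the agent's risk parameter $\theta$, of the plain $N$-sample estimate of the optimal value. We prove that no controller with fewer than $N$ adaptive evaluations can guarantee a value below $J_\theta^{(N)}$. We also construct a controller that guarantees $J_\theta^{(N)}+\epsilon$ with $N\cdot\mathrm{poly}(L,|\theta|,1/\epsilon,\log M)$ evaluations. Both results hold for every real $\theta$ and every list of cost values. For fixed $\theta\ne1$ and sufficiently many regions, the worst case regret with $N$ evaluations is
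$$\frac{\big(L-\log N/|1-\theta|\big)_+}{\max\{1,\theta,1-\theta\}},$$
up to a term logarithmic in $L+\log M$. Here units are chosen so that the risk neutral path integral has temperature one.

## 1 Introduction

A risk sensitive controller minimizes the certainty equivalent $\theta^{-1}\log\mathbb E e^{\theta C}$ of its total cost $C$ [1]. This criterion gives weight to rare events, bad ones if $\theta>0$ and good ones if $\theta<0$. Rare events are also what a simulation is least likely to see.

Van den Broek, Wiegerinck and Kappen [2] extended path integral control [3] to this criterion. In suitable units, the optimal value is the certainty equivalent of the *uncontrolled* cost at the shifted parameter $\theta-1$. They studied targets and threats, found that extreme attitudes lead to apathy, and pointed out that approximate inference remains available. The shift was later related to Rényi divergences [4, 5, 6]. These results take the whole cost function as given.

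Finite sample guarantees are known for particular risk neutral path integral schemes [7, 8, 9, 10], and there are exponential lower bounds for a restricted class of sampling schemes [11]. Sharp bounds for the exponential criterion exist for a different task, learning a finite Markov decision process [12]. Steering a discrete random input into a set by means of membership queries is studied in [13].

Closest to our results are three facts about sampling without dynamics. The sample size for importance sampling is governed by a KL divergence [14]. Selecting one of $N$ samples produces a density of at most $N$, which leads to nearly sharp bounds in total variation [15]. Finally, the expected logarithm of an $N$-sample estimate is a variational bound [16], and importance resampling does at least as well as that bound [17].

In this paper we ask how much of the optimum in [2] can be attained on a budget of cost evaluations, by any method. The answer is the risk sensitive value of the plain Monte Carlo estimate. As a lower bound this holds without an error term, even if evaluations are chosen adaptively while the system moves. As an upper bound it holds up to $\epsilon$ and a polynomial factor in the budget. To our knowledge, no matching bounds of this kind were known. The upper bound needs a new controller: for $0<\theta<1$, inserting sample averages into the formula of [2] can take exponentially more samples.

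Section 2 sets up the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 evaluates them and returns to targets and threats, and section 6 is a discussion.

## 2 RISK SENSITIVE CONTROL ON A BUDGET

We take the dynamics of [2],
$$dX_t=b(t,X_t)dt+B(t,X_t)dY_t,\qquad dY_t=u_tdt+dW_t,$$
with $W$ a Wiener process in $\mathbb R^k$. The total cost is $F+\frac12\int\|u_t\|^2dt$, where the state cost $F$ is a function of the path $Y$. Under the condition $\sigma\sigma^\top=\lambda_0(R^\top R)^{-1}$ of [2], this form is reached by a linear change of the control and by measuring cost in units of $\lambda_0$. We assume $0\le F\le L$, with $L\ge1$.

Write $\Psi_s[\xi]=s^{-1}\log\mathbb Ee^{s\xi}$ and $\Psi_0[\xi]=\mathbb E\xi$. This is nondecreasing in $s$. If $\xi\in[0,L]$, it is $L^2/8$-Lipschitz in $s$, because the second derivative of $\log\mathbb Ee^{s\xi}$ is at most $L^2/4$. Throughout,
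$$\beta=\theta-1 .$$

### 2.1 TABLES AND LOOK-UPS

Divide the horizon into $m$ steps. By Brownian scaling each step has length one. Cut the real line into $2^r$ intervals of equal standard Gaussian mass, $r\geq 1$. Recording the interval of each coordinate of each increment $Y_j-Y_{j-1}$ assigns to the path a *region*
$$I\in\{1,\dots,M\},\qquad M=2^{rkm}.$$
We let $F=c_I$ for a *table* $c\in[0,L]^M$. For $m=1$ and $X=Y$, these are piecewise constant end costs as in section 5 of [2]. General $m$ covers any bounded cost computed by an $m$-step simulator from $r$-bit noise. A *look-up* reads one entry of the table.

Let $\mathbb P$ be a measure under which $Y$ is a Wiener process and the controller's random seed is independent of $Y$. A controller observes $Y$. It chooses its control, and the times and places of its look-ups, as progressively measurable functions of the seed, the past path and the earlier answers. Put
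$$\mathcal E(u)=\exp\Big(\int u^\top dY-\tfrac12\int\|u\|^2dt\Big).$$
We require, for each table, that $\int\|u\|^2dt<\infty$ almost surely and $\mathbb E\,\mathcal E(u)=1$. The controlled law is $\mathbb P^u=\mathcal E(u)\mathbb P$, and the value $J^u_\theta(c)$ is $\Psi_\theta$ of the total cost under $\mathbb P^u$. All other expectations refer to $\mathbb P$.

The best value that can be guaranteed with $q$ look-ups is
$$\mathcal V_q(c)=\inf_u\max_\pi J_\theta^u(c\circ\pi).$$
Here $u$ ranges over controllers that never use more than $q$ look-ups, and $\pi$ over permutations of the regions. The controller may thus know the cost values, but not their locations.

### 2.2 THE SAMPLED PATH INTEGRAL

For a set $S$ of regions, define
$$w_i=e^{\beta c_i},\qquad \hat Z(S)=\frac1{|S|}\sum_{i\in S}w_i,\qquad \hat J(S)=\frac1\beta\log\hat Z(S).$$
At $\beta=0$, $\hat J(S)$ is the mean of $c$ over $S$. For $1\le N\le M$ and a uniformly random $N$-set $S$, put
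$$J^{(N)}_\theta(c)=\Psi_\theta\big[\hat J(S)\big].\tag{1}$$
Then $J_\theta^{(1)}$ is the value of zero control, and $J_\theta^{(M)}=\Psi_\beta[c_I]$ is the optimal value $J_\theta$ of [2]. The *regret* of a controller is $J^u_\theta-J_\theta$. The quantity (1) is $L^2/4$-Lipschitz in $\theta$.

For $\theta\notin\{0,1\}$ let
$$n=\theta/\beta,\qquad H(w,D)=\theta^{-1}w^nD^{1-n},\qquad \Xi(D)=F-\frac{\log D}{\theta\beta}.$$
The function $z\mapsto\theta^{-1}z^n$ has second derivative $z^{n-2}/\beta^2$. Its perspective $H$ is therefore jointly convex. If $\theta\beta>0$, then $H$ decreases in $D$. By definition,
$$\theta^{-1}\exp\big(\theta J^{(N)}_\theta\big)=\mathbb E\,H(\hat Z(S),1).\tag{2}$$
The following change of measure is of the kind used in [6].

**Proposition 2.1** *Let $\theta\notin\{0,1\}$ and $D=\mathcal E(-\beta u)$. Then $J^u_\theta=\Psi_\theta[\Xi(D)]$, that is,*
$$\theta^{-1}\exp(\theta J^u_\theta)=\mathbb E\,H(e^{\beta F},D).$$
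*If $0<\theta<1$ and $J_\theta^u<\infty$, then $\mathbb ED=1$.*

*Proof:* Since $1-n=-1/\beta$, we have $D^{1-n}=\mathcal E(u)\exp(\frac\theta2\int\|u\|^2dt)$. This gives the identity. Next,
$$D/\mathcal E(u)=\exp\Big(-\theta\int u^\top dW-\tfrac{\theta^2}2\int\|u\|^2dt\Big).$$
If $0<\theta<1$ and the value is finite, Novikov's condition holds under $\mathbb P^u$, because $\theta^2\le\theta$. The right side then has $\mathbb P^u$-mean one. □

## 3 THE LOWER BOUND

The path of a controller, together with its look-ups, defines an unbiased estimate of the path integral. Symmetrizing that estimate gives the sample mean, as in Halmos's theory of unbiased estimation [18]. This is the idea behind the next proof.

**Theorem 3.1** *For every $\theta\in\mathbb R$, every table $c$ and every $1\le N\le M$,*
$$\mathcal V_{N-1}(c)\ge J^{(N)}_\theta(c).$$

*Proof:* Fix a controller with at most $N-1$ look-ups. Its value is nondecreasing in $\theta$ and (1) is continuous in $\theta$. It therefore suffices to treat $\theta\notin\{0,1\}$.

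Let $\omega$ consist of the seed and the path $Y$. Let $\pi$ be a uniform permutation, independent of $\omega$ under $\mathbb P$, and run the controller on $c\circ\pi$. Call $\pi(i)$ the label of region $i$.

We may assume that no region is read twice. After the final time we add look-ups, which do not affect the control. We first read $I$ if it is still unread, and then the unread regions of lowest index, until exactly $N$ regions have been read. Let $\alpha$ be the sequence of labels obtained and $S$ the set of these labels. We count the look-ups in two ways.

First fix $\omega$. Each look-up returns a label that is uniform among those not yet seen. Thus $\alpha$ is a uniform sequence of $N$ distinct labels, and it is independent of $\omega$. For a prescribed value of $\alpha$, the control is a progressively measurable function of $\omega$. Its stochastic exponentials are supermartingales, so $D=\mathcal E(-\beta u)$ satisfies $\mathbb E[D\mid\alpha]\le1$. Hence
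$$\mathbb E[D\mid S]\le1.\tag{3}$$

Next fix $\omega$, which determines $I$, and also fix $\pi(I)$. Exactly $N-1$ look-ups are made outside $I$. Each returns a label that is uniform among the unseen labels other than $\pi(I)$. Thus $S\setminus\{\pi(I)\}$ is a uniform $(N-1)$-set of the remaining labels. Since $\pi(I)$ is uniform given $\omega$, the pair $(\pi(I),S)$ is independent of $\omega$ and uniform among pairs $(i,S)$ with $i\in S$. Hence
$$\mathbb E[w_{\pi(I)}\mid S]=\hat Z(S).\tag{4}$$

Conditional Jensen's inequality now gives
$$\mathbb E[H(w_{\pi(I)},D)\mid S]\ge H\big(\hat Z(S),\mathbb E[D\mid S]\big)\ge H(\hat Z(S),1).$$
If $\theta\beta>0$, the last step follows from (3) and monotonicity. If $0<\theta<1$, we may assume that the value is finite for every $\pi$. Then $\mathbb ED=1$ by Proposition 2.1, so (3) is an equality.

Taking expectations and using (2), we find
$$\frac1{M!}\sum_\pi\theta^{-1}\exp\big(\theta J^u_\theta(c\circ\pi)\big)\ge\theta^{-1}\exp\big(\theta J_\theta^{(N)}(c)\big).$$
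The function $x\mapsto\theta^{-1}e^{\theta x}$ is increasing, so some $\pi$ has value at least $J^{(N)}_\theta(c)$. □

The obstruction does not come from the discontinuities of the cost.

**Corollary 3.2** *Let $\theta\ne1$ and $m=r=1$, so that the regions are the orthants of $\mathbb R^k$, and let $N\le 2^k$. For every table $c$ and every controller that evaluates the end cost at most $N-1$ times, there is a $2kL$-Lipschitz end cost $\phi:\mathbb R^k\to[0,L]$ on which the regret is at least*
$$J^{(N)}_\theta(c)-J_\theta(c)-|\beta|^{-1}\log2.$$

*Proof:* Let $\chi(y)=\min\{1,2k\min_i|y_i|\}$. It is $2k$-Lipschitz and vanishes on the boundaries of the orthants. The variable $\chi(Y_1)$ is independent of $I$ and equals one with probability at least $1/2$. In both constructions below, evaluating $\phi$ takes one look-up.

If $\theta<1$, take $\phi=\chi c_{\pi(I)}+(1-\chi)L$. This is at least $c_{\pi(I)}$, so the lower bound on the value persists. Also $\mathbb Ee^{\beta\phi}\ge\frac12\mathbb Ew_I$, so the optimum increases by at most $|\beta|^{-1}\log2$.

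If $\theta>1$, take $\phi=\chi c_{\pi(I)}$. The optimum does not increase. Equation (4) is replaced by $\mathbb E[e^{\beta\phi}\mid S]\ge\hat Z(S)/2$, which lowers the bound on the value by $\beta^{-1}\log2$. □

## 4 A MATCHING CONTROLLER

One cannot attain (1) in general by sampling $N$ regions and steering among them, because together they have probability only $N/M$. Our controller uses its first samples only to compress the weights $w_i$. It then keeps sampling from its current position.

**Theorem 4.1** *There is a universal constant $C$ with the following property. Let $\theta\in\mathbb R$, $0<\epsilon\le1$ and $1\le N\le M$, and put*
$$\Lambda=2+L+|\theta|+1/\epsilon+\log_2M.$$
*There is a controller, piecewise constant in time, that makes at most $N\Lambda^C$ look-ups, counting repetitions, and satisfies*
$$J^u_\theta(c)\le J^{(N)}_\theta(c)+\epsilon\qquad\text{for every }c\in[0,L]^M.$$

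The proof occupies this section. It is enough to obtain error $15\epsilon$ for $\epsilon\le1/15$. We call a quantity *polynomial* if it is at most a universal power of $\Lambda$, and write $\lesssim$ for inequality up to a polynomial factor. Note that $k$, $m$ and $\log N$ are polynomial.

By increasing $\theta$ by at most $2\epsilon/L^2$ we can arrange $|\theta|,|\beta|\ge\epsilon/L^2$. This does not decrease the value of any controller, and it changes (1) by at most $\epsilon/2$. From now on $1/|\theta|$ and $1/|\beta|$ are therefore polynomial.

The following lemma says how rare an exceptional event must be for the exponential criterion to ignore it.

**Lemma 4.2** *Suppose that $\Psi_\theta$ and $\Psi_{2\theta}$ of both $\xi$ and $\xi'$ lie in $[-U,U]$, and that*
$$\mathbb P(\xi'>\xi+\delta)\le\rho(U,\delta):=\tfrac14\min\{1,\theta^2\delta^2\}e^{-4|\theta|U}.$$
*Then $\Psi_\theta[\xi']\le\Psi_\theta[\xi]+2\delta$.*

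*Proof:* Put $y=\frac12\min\{1,|\theta|\delta\}$. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt\rho\,e^{|\theta|U}\le y\,\mathbb Ee^{\theta\xi}$ to each of $\mathbb Ee^{\theta\xi}$ and $\mathbb Ee^{\theta\xi'}$. The ratio $\mathbb Ee^{\theta\xi'}/\mathbb Ee^{\theta\xi}$ is thus at most $e^{\theta\delta}(1+y)$ if $\theta>0$, and at least $e^{\theta\delta}(1-y)$ if $\theta<0$. Take logarithms. □

### 4.1 COMPRESSING THE WEIGHTS

Before starting, draw $K$ independent uniform lists of $N$ distinct regions, and look them all up. Let $S_{l,i}$ be the set of entries of list $l$, with the last entry replaced by $i$ if $i$ is not already on the list. Define
$$g_l(i)=\frac{w_i}{\hat Z(S_{l,i})},\qquad g=\frac1K\sum_{l=1}^Kg_l.$$
Each evaluation of $g$ takes one more look-up. We have
$$e^{-|\beta|L}\le g\le\min\{N,e^{|\beta|L}\}.\tag{5}$$
A bar will denote the average over all regions. The first assertion below is a risk sensitive version of the inequality in [17].

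**Lemma 4.3** *The variable $\Xi_0=\Xi(g(I))$ satisfies $\Psi_\theta[\Xi_0]\le J^{(N)}_\theta$. There is a universal $c_0>0$ such that, for $0<\eta\le1$,*
$$\mathbb P(|\bar g-1|>\eta)\le2e^{-c_0K\eta^2}.$$

*Proof:* By symmetry, $S_{l,i}$ is uniform among $N$-sets containing $i$. So $S=S_{1,I}$ is a uniform $N$-set, and given $S$ the region $I$ is uniform in $S$. By convexity,
$$\mathbb EH(w_I,g(I))\le\mathbb EH(w_I,g_1(I))=\theta^{-1}\mathbb E\big[w_I\hat Z(S)^{n-1}\big]=\theta^{-1}\mathbb E\hat Z(S)^n.$$
With (2), this proves the first assertion. The same conditioning gives $\mathbb E\bar g_l=1$.

If $N=1$, then $g=1$. Otherwise let $\Sigma$ be the sum of $w$ over the first $N-1$ entries of list $l$. Then
$$\bar g_l\le\psi(\Sigma),\qquad \psi(y)=N\,\mathbb E\min\{1,w_I/y\}.$$
The function $\psi$ is continuous and nonincreasing, with limits $N$ and $0$. For $0<t<N$ choose $y$ with $\psi(y)=t$. Then
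$$\mathbb P(\bar g_l>t)\le\mathbb P(\Sigma<y)\le e\,\mathbb Ee^{-\Sigma/y}\le e\big(\mathbb Ee^{-w_I/y}\big)^{N-1}\le e\Big(1-\frac t{2N}\Big)^{N-1}\le e^{1-t/4}.$$
The third step is Maclaurin's inequality, and the fourth uses $1-e^{-x}\ge\frac12\min\{1,x\}$. For $t\ge N$ the probability is zero. Bernstein's inequality for the independent subexponential variables $\bar g_l$ completes the proof. □

### 4.2 AN IDEAL FEEDBACK

By Proposition 2.1 we want a density $D$ that is essentially at least $g(I)$ if $\theta\beta>0$, and essentially at most $g(I)$ if $0<\theta<1$. Set
$$\eta=\epsilon\min\{1,|\theta\beta|\},\qquad a=(1+|\beta|L)/\eta,$$
$$f(h)=\begin{cases}h+\eta&\text{if }\theta\beta>0,\\ a^{-1}\log\big(1+e^{a(h-\eta)}\big)&\text{if }0<\theta<1.\end{cases}$$
The first choice is a floor, as used in diffusion samplers [19]. The second is a barrier. It pushes a risk averse agent back before its target becomes too unlikely to appear in the samples.

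In both cases $f$ is convex, $|\log f|\lesssim1$ on $[0,N]$, and $\kappa=f'/f$ satisfies
$$0\le\kappa\le a,\qquad \kappa(h)\lesssim(1+h)^{-1},\qquad|\kappa'(h)|\lesssim(1+h)^{-2}\qquad(h\ge0).\tag{6}$$
For the barrier, (6) follows from $f'\le af$ and $f''\le a^2f$ everywhere, together with $f\ge h/2$, $f'\le1$ and $f''\le ae^{-ah/2}\le 2/h$ for $h\ge1$. The barrier also has $f(0)\le\eta e^{-|\beta|L}$ and $f'\le1$ everywhere. By (5) it therefore satisfies
$$f(g)\le(1+\eta)g,\qquad f(h)\ge h-\eta.\tag{7}$$

Let $h_t$ be the conditional expectation of $g(I)$ given the lists and the path up to time $t$. For $t\in[j-1,j)$, write $\tau=j-t$ and $x=Y_t-Y_{j-1}$. With the earlier increments fixed, $h_t=h(\tau,x)$ is the mean of $g$ over continuations whose $j$-th increment is $x+\sqrt\tau z$. Here $z$ and all later increments are independent standard Gaussian vectors.

An $i$-th order partial derivative of $h$ in $x$ has the form $\tau^{-i/2}\mathbb E[gQ(z)]$, with $Q$ a Hermite polynomial of degree $i$. For $p_0=2+\log N$, Hölder's inequality and $g\le N$ give
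$$\mathbb E[g|Q(z)|]\le N^{1/p_0}h^{1-1/p_0}\|Q(z)\|_{p_0}\lesssim1+h\tag{8}$$
for monomials and Hermite polynomials $Q$ of degree at most three. Define
$$v=\kappa(h)\nabla h.$$
By (6), (8) and $\partial_\tau h=\frac12\Delta h$, there is a polynomial quantity $P_1$ such that
$$\|v\|\le P_1\tau^{-1/2},\qquad\|\nabla v\|\le P_1\tau^{-1},\qquad\|\partial_\tau v\|\le P_1\tau^{-3/2}.\tag{9}$$
We switch $v$ off whenever $\tau<\tau_0$, where $\tau_0\le 1/2$ is chosen next. Put $\Xi_1=\Xi(\mathcal E(v))$.

**Lemma 4.4** *One can choose $K$ and $\log(1/\tau_0)$ polynomial so that $\Psi_\theta[\Xi_1]\le\Psi_\theta[\Xi_0]+12\epsilon$.*

*Proof:* While $v$ is on, Itô's formula gives
$$d\log f(h_t)=v^\top dY-\tfrac12\|v\|^2dt+\frac{f''(h_t)}{2f(h_t)}\|\nabla h\|^2dt.$$
Consequently
$$\log\mathcal E(v)\le\sum_{j=1}^m\log\frac{f(h_{j-\tau_0})}{f(h_{j-1})}=\log\frac{f(g(I))}{f(\bar g)}+\Gamma,\qquad\Gamma=\sum_{j=1}^m\log\frac{f(h_{j-\tau_0})}{f(h_j)},\tag{10}$$
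with equality if $\theta\beta>0$.

To bound $\Gamma$, resample the noise on $[j-\tau_0,j]$ and let $I'$ be the resulting region. Then $\mathbb E|h_j-h_{j-\tau_0}|\le N\,\mathbb P(I\ne I')$. In each coordinate the unchanged part of the increment has density at most $\pi^{-1/2}$, and the mean absolute change is $2\sqrt{\tau_0/\pi}$. A given threshold is therefore crossed with probability at most $\sqrt{\tau_0}$. There are fewer than $mk2^r\le M$ thresholds in all. Since $\log f$ is $a$-Lipschitz,
$$\mathbb P(|\Gamma|>\eta)\le aM^2\sqrt{\tau_0}/\eta.\tag{11}$$

Suppose that $|\Gamma|\le\eta$ and $|\bar g-1|\le\eta$. If $\theta\beta>0$, then (10) gives $\log\mathcal E(v)\ge\log g(I)-3\eta$. If $0<\theta<1$, then (7) and (10) give $\log\mathcal E(v)\le\log g(I)+6\eta$. Either way, $\Xi_1\le\Xi_0+6\epsilon$.

We check the moment condition of Lemma 4.2. By (5), $|\Xi_0|\le L+L/|\theta|$. By (10), $\Xi_1$ has a polynomial upper bound, and also a polynomial bound in absolute value if $\theta\beta>0$. If $0<\theta<1$, then $\Psi_{2\theta}[\Xi_1]\ge\Psi_\theta[\Xi_1]\ge0$, since the latter is the value of the bounded control $-v/\beta$. The condition thus holds with a polynomial $U$ that does not depend on $K$ or $\tau_0$.

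Choose $K$ and $\tau_0$ so that the probabilities in Lemma 4.3 and (11) are each at most $\rho(U,6\epsilon)/2$, and apply Lemma 4.2. □

### 4.3 SAMPLING THE FEEDBACK

Let $0<\gamma\le1/2$. In each step, the controller updates at the times when $\tau=(1-\gamma)^i>\tau_0$, $i=0,1,\dots$. At an update it does the following.

1. It draws $s=\lceil N/\gamma\rceil$ independent uncontrolled continuations.
2. It forms the sample means $\hat h$ of $g$ and $\hat d$ of $\tau^{-1/2}gz$.
3. It projects $\kappa(\hat h)\hat d$ onto the ball of radius $P_1\tau^{-1/2}$, obtaining $\hat v$.
4. It applies $u=-\hat v/\beta$ until the next update, switching off when $\tau<\tau_0$.

Put $\Xi_2=\Xi(\mathcal E(\hat v))$, so that $J^u_\theta=\Psi_\theta[\Xi_2]$.

**Lemma 4.5** *One can choose $1/\gamma$ polynomial so that $\Psi_\theta[\Xi_2]\le\Psi_\theta[\Xi_1]+2\epsilon$.*

*Proof:* Both $\int\|v\|^2dt$ and $\int\|\hat v\|^2dt$ are at most $P_2=mP_1^2\log(1/\tau_0)$. Any progressive process $y$ with this bound satisfies
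$$|\log\mathbb E\,\mathcal E(y)^\lambda|\le\tfrac12|\lambda^2-\lambda|P_2.$$
Taking $\lambda=-1/\beta$ and $\lambda=-2/\beta$ verifies the moment condition of Lemma 4.2, with a polynomial $U'$ that does not depend on $\gamma$. Fix a polynomial $p\ge p_0$ with $e^{-p}\le\rho(U',\epsilon)$. The implicit factors below do not depend on $\gamma$.

Rosenthal's inequality [20] bounds the $L^p$ error of the mean of $s$ independent copies of $V$ by a universal multiple of
$$p\big(s^{-1/2}\|V\|_2+s^{1/p-1}\|V\|_p\big).$$
Condition on the lists and the path up to an update, and take $V=g$ or $V=gz_i$. By (5) and (8), $\mathbb EV^2\lesssim N(1+h)$ and $\|V\|_p\le N\sqrt p$. Since $N^{1/p}\le e$, the relative error
$$\zeta=\frac{|\hat h-h|+\sqrt\tau\,\|\hat d-\nabla h\|}{1+h}$$
satisfies $\|\zeta\|_p\lesssim\sqrt\gamma$.

At the update we have $\|\hat v-v\|\lesssim\zeta\tau^{-1/2}$. For $\zeta\le1/2$ this follows from (6) and (8), because projection does not increase the distance to $v$. For $\zeta>1/2$ it follows from the radius of the ball.

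Between updates the elapsed time is at most $2\gamma\tau$. By (9), the change in $v$ has $L^p$ norm $\lesssim\sqrt{\gamma/\tau}$. Hence $\|\hat v_t-v_t\|_p\lesssim\sqrt{\gamma/\tau}$ whenever the control is on. Minkowski's inequality gives
$$\Big\|\Big(\int\|\hat v-v\|^2dt\Big)^{1/2}\Big\|_p\lesssim\sqrt\gamma.$$

Apply the Burkholder–Davis–Gundy inequality, with constant $O(p)$, to $\int(\hat v-v)^\top dY$. Apply Cauchy–Schwarz and the bound $P_2$ to $\int(\|\hat v\|^2-\|v\|^2)dt$. Together these yield $\|\Xi_2-\Xi_1\|_p\lesssim\sqrt\gamma$. Choose $\gamma$ so that this norm is at most $\epsilon/e$. Then $\mathbb P(|\Xi_2-\Xi_1|>\epsilon)\le e^{-p}$, and Lemma 4.2 applies. □

*Proof of Theorem 4.1:* Lemmas 4.3–4.5 and the initial change of $\theta$ give total error at most $15\epsilon$. The number of look-ups is at most
$$KN+m\big(1+\gamma^{-1}\log(1/\tau_0)\big)\lceil N/\gamma\rceil\lesssim N.$$
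None of the parameters depends on the table. □

## 5 TARGETS AND THREATS

In this section $\theta$ is fixed and implicit constants may depend on it. Put $\ell=\log(2+L+\log M)$. Theorems 3.1 and 4.1 give
$$J_\theta^{(N)}\le\mathcal V_{N-1}\le J_\theta^{(N')}+1,\qquad\log N'=\log N-O(\ell).\tag{12}$$
When the budget is too small for Theorem 4.1, we take $N'=1$ and zero control.

Hoeffding [21] showed that the expectation of a continuous convex function of a sample mean is no larger without replacement than with replacement. We may therefore sample with replacement when bounding $J^{(N)}_\theta$ from above. At $\theta=1$ this gives
$$J_1^{(N)}\le J_1+L^2/(8N),$$
so a polynomial budget suffices. We now turn to $\theta\ne1$, and write $Z=\mathbb Ew_I$.

### 5.1 STRONG RISK AVERSION

**Proposition 5.1** *If $\theta>1$, then for every table and every $N\le M$,*
$$J^{(N)}_\theta=\max\Big\{J_\theta,\;J^{(1)}_\theta-\frac{\log N}{\theta(\theta-1)}\Big\}+O(1).$$
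*The same formula holds for $\mathcal V_{N-1}$ with error $O(\ell)$.*

*Proof:* Here $n>1$. Jensen's inequality and superadditivity of $z^n$ give
$$\mathbb E\hat Z^n\ge\max\{Z^n,N^{1-n}\mathbb Ew_I^n\}.$$
Rosenthal's inequality for nonnegative independent variables [20] is the reverse bound, up to a factor depending only on $n$. Apply $\theta^{-1}\log$, and then (12). □

Up to the stated error, multiplying the budget by $e$ buys $1/(\theta(\theta-1))$ units of cost until the optimum is reached, whatever the table. The optimum is reached at
$$\log N=\frac1{n-1}\log\mathbb E(w_I/Z)^n.$$
This is the Rényi divergence of order $\theta/(\theta-1)$ of the weighted law from the uniform law. For importance sampling the corresponding quantity is the divergence of order one [14].

### 5.2 THE WORST CASE

**Theorem 5.2** *Let $\theta\ne1$, $M\ge Le^{|1-\theta|L}$ and $1\le N\le M$. Then*
$$\sup_{c\in[0,L]^M}\big(\mathcal V_{N-1}(c)-J_\theta(c)\big)=\frac{\big(L-\log N/|1-\theta|\big)_+}{\max\{1,\theta,1-\theta\}}+O(\ell).$$
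*Up to the error term, the supremum is attained by a table with two values: a target if $\theta<1$ and a threat if $\theta>1$.*

*Proof:* Put $G=J_\theta^{(N)}-J_\theta\ge0$ and $A=L-\log N/|\beta|$. By (12) it suffices to prove the formula for $\sup_cG$.

*Upper bounds.* If $\theta>1$, then $Z\ge1$ and $\mathbb Ew_I^n\le e^LZ\le e^LZ^n$. So $J_\theta^{(1)}-J_\theta\le L/\theta$, and Proposition 5.1 gives $G\le A_+/\theta+O(1)$.

If $\theta<1$, then $w_i\le1$. With $x=NZ$ we have
$$G\le L-J_\theta=A+|\beta|^{-1}\log x.\tag{13}$$

For $0\le\theta<1$, this suffices when $x\le1$. When $x>1$, Chernoff's bound gives $\mathbb P(\hat Z<Z/2)\le e^{-x/8}$. Using $\Psi_\theta\le\Psi_1$ and $\hat J\le L$, we obtain
$$G\le A_++\log\big(2^{1/|\beta|}+e^{-x/8}x^{1/|\beta|}\big)=A_++O(1).$$

For $\theta<0$ we have $0<n<1$. Let $w'$ be the weight of the first sample. Bounding its contribution to $\hat Z$ by $1/N$ and applying Jensen's inequality to the other samples gives
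$$\mathbb E\hat Z^n=\mathbb E[w'\hat Z^{n-1}]\ge Z(Z+1/N)^{n-1}.$$
Thus $|\theta|G\le|\beta|^{-1}\log(1+1/x)$. This is $O(1)$ if $x\ge1$. If $x<1$, adding (13) gives $(1-\theta)G\le A+O(1)$.

*Lower bounds.* We may assume $A>0$. Define
$$p=\begin{cases}e^{-\beta L}&\text{if }\theta>1,\\ 1/(NL)&\text{if }0\le\theta<1,\\ e^{\theta L}N^{-1/|\beta|}&\text{if }\theta<0.\end{cases}$$
In each case $1/M\le p\le1$, so we can mark a fraction of the regions between $p/2$ and $p$.

If $\theta>1$, give cost $L$ to the marked regions and $0$ to the rest. Then $Z\le2$ and $J_\theta^{(1)}\ge(L-\log2)/\theta$. Proposition 5.1 gives $G\ge A/\theta-O(1)$.

If $\theta<1$, give cost $0$ to the marked regions and $L$ to the rest. Then $J_\theta\le|\beta|^{-1}\log(2/p)$. For $0\le\theta<1$ we have
$$J_\theta^{(N)}\ge\mathbb E\hat J\ge L(1-Np)=L-1,$$
so $G\ge A-O(\log 2L)$. For $\theta<0$, subadditivity of $z^n$ gives
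$$\mathbb E\hat Z^n\le e^{\theta L}+N^{1-n}p=2e^{\theta L}.$$
Hence $J^{(N)}_\theta\ge L-O(1)$ and $G\ge A/(1-\theta)-O(1)$. □

By Corollary 3.2, the same lower bound holds for Lipschitz end costs in dimension $O(L)$, with Lipschitz constant $O(L^2)$.

### 5.3 THE PLUG-IN CONTROL

Our last example shows why section 4 departs from the formula of [2]. Take $k=m=r=1$, with cost $0$ if $Y_1>0$ and $L$ otherwise. The target is a whole half line, and $J_\theta\le|\beta|^{-1}\log2$ for $\theta<1$.

Let $w(y)$ be the weight at the end point $y$. Replacing both Gaussian integrals in the optimal control by averages over the same samples $z_l$ gives
$$u_t=-\frac1{\beta\sqrt{1-t}}\;\frac{\sum_lw(Y_t+\sqrt{1-t}\,z_l)\,z_l}{\sum_lw(Y_t+\sqrt{1-t}\,z_l)}.\tag{14}$$

**Proposition 5.3** *Let $0<\theta<1$. Suppose that (14) is computed at any finite set of times and held constant in between, using $Q$ Gaussian samples in total. Then $J^u_\theta\ge L-O(\log2Q)$.*

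*Proof:* With probability at least $1/2$, all samples have absolute value at most $z_*=\sqrt{2\log4Q}$. Then $|u_t|\le z_*/(|\beta|\sqrt{1-t})$, so the control moves the state by at most $2z_*/|\beta|$. Under $\mathbb P^u$ the noise $W$ is independent of the samples, and $W_1<-2z_*/|\beta|$ has probability at least $(2Q)^{-O(1)}$. When both events occur, the cost is at least $L$. □

The rule (14) therefore needs $e^{\Omega(L)}$ samples to reach the value $L/2$. The controller of section 4, with $N=M=2$, has regret at most one with a number of samples polynomial in $L$.

## 6 DISCUSSION

The Monte Carlo estimate of the path integral is usually treated as an approximation to the optimal value. For bounded cost tables in their worst arrangement, its certainty equivalent is also the best value that a controller can guarantee, up to $\epsilon$ and a polynomial factor in the budget. Larger savings must use knowledge of how the cost is arranged, such as convexity or a factorization over agents.

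The results also extend the apathy found in [2] as $\theta\to\pm\infty$. Fix any $\theta\ne1$, and let $M$ satisfy the condition of Theorem 5.2 with $\log M$ polynomial in $L$. Zero control is then minimax optimal to leading order in $L$ among all controllers with $e^{o(L)}$ look-ups. At $\theta=1$, where the HJB equation is linear without a transformation, a polynomial budget gives a nearly optimal control.

We have not optimized the degree of the polynomial in Theorem 4.1, and its best value remains open. Unbounded costs, for which the path integral may diverge, are not covered.
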